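# The exact Muckenhoupt condition for a Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function $f$ on $[0,1]^d$ is observed in Gaussian white noise of known local intensity $g/\sqrt n$ and is estimated in $\mathbb L^p$ norm. Muckenhoupt conditions on $g$ have been used as sufficient conditions for particular wavelet estimators. We show that one such condition belongs to the model itself. Put $w=g^{-2}$. A procedure achieving ideal spatial adaptation exists if and only if $w$ satisfies a weak form of the $\mathcal A_\infty$ condition. For every $w\in\mathcal A_\infty$ we construct a smooth wavelet basis which describes the $\mathbb L^p$ and ordinary Besov spaces by the usual sequence norms. It turns the model, up to a constant factor in $n$, into a sequence model with independent errors. Hard thresholding in this basis adapts ideally, and we identify its maxiset. Conversely, for doubling $w$, no basis of any kind has these properties unless $w\in\mathcal A_\infty$. In dimension one, $\mathcal A_\infty$ also decides whether some warped wavelet basis suits both the loss and the noise.

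*Keywords:* maxisets, heteroscedastic white noise, spatial adaptation, Muckenhoupt weights, Jones factorization, unconditional bases, warped wavelets.

*AMS:* 62G05, 62G20, 42B25, 42C40.

## 1 Introduction

Let $\Omega=[0,1]^d$. We want to estimate $f$ from

$$dY_x=f(x)\,dx+n^{-1/2}g(x)\,dB_x,\qquad x\in\Omega, \tag{1}$$

where $dB$ is white noise and $g>0$ is known. Our only standing assumption is that the *precision* $w=g^{-2}$ is integrable. In the regression counterpart of (1) (Brown and Low (1996)), $w$ is the design density divided by the error variance.

When $g$ is constant, one wavelet basis diagonalizes the loss, the smoothness classes and the noise. One would like to keep this in general, that is, to replace (1) by

$$y_\lambda=\beta_\lambda+n^{-1/2}\sigma_\lambda\epsilon_\lambda,\qquad \epsilon_\lambda\ \text{i.i.d. }\mathcal N(0,1), \tag{2}$$

where the $\beta_\lambda$ are the coefficients of $f$ in a good basis.

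For $d=1$, Chesneau (2004) tries two bases and computes the maxiset of hard thresholding in each, following Cohen, DeVore, Kerkyacharian and Picard (2001). The first is an ordinary wavelet basis. Its errors are in fact correlated, and the thresholds depend only on the resolution level, because Temlyakov's property was not available for weights depending on the location. The second is the warped basis of Kerkyacharian and Picard (2004), with warp $G$ given by $G'\propto w$. It requires an $\mathcal A_p$ condition, and it warps the smoothness classes too.

Later work obtains rates over given classes. Chesneau (2007) considers ordinary and weighted Besov balls. Gaïffas (2005) and Antoniadis, Pensky and Sapatinas (2014) treat isolated degeneracies of the design. Schmidt-Hieber and Zamolodtchikov (2024) treat Lipschitz functions under doubling designs. To our knowledge, it has remained unknown for which $g$ a reduction to (2) exists, and whether any Muckenhoupt condition is forced by the statistical problem.

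The answers involve $\mathcal A_\infty$ and a weak version $\mathcal A_\infty^*$, which coincides with it on doubling weights.

- Some procedure adapts ideally in $\mathbb L^p$ if and only if $w\in\mathcal A^*_\infty$ (Theorem 3.1).
- If $w\in\mathcal A_\infty$, an explicit basis reduces (1) to (2) and preserves the $\mathbb L^p$ and ordinary Besov norms (Theorem 4.1). Hard thresholding in it adapts ideally, has an explicit maxiset and is nearly minimax (Theorem 5.1).
- If any unconditional basis of $\mathbb L^2$ and of the Sobolev space $H^d$ reduces (1) to (2), then $w\in\mathcal A^*_\infty$ (Theorem 6.1).
- For $d=1$, some warp makes wavelets suit both the loss and the noise if and only if $w\in\mathcal A_\infty$ (Theorem 6.2). In general neither the identity nor $G$ will do.

For doubling $w$ these properties are therefore all equivalent. For non-doubling $w$ we do not determine exactly when a good basis exists; Section 7.2 shows that $\mathcal A_\infty^*$ is not enough.

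The main idea is to treat the zeros and the poles of $w$ differently. The factorization theorem of Jones (1980) separates them. We build the zeros into the basis and leave the poles to the thresholds.

Section 2 gives the definitions and Section 3 treats arbitrary procedures. Sections 4 and 5 study the new basis. Section 6 contains the converse results and Section 7 some examples.

## 2 Ideal adaptation, decorrelating bases and Muckenhoupt weights

**Notations.** Cubes are axis-parallel and contained in $\Omega$. A cube $I$ has side $\ell(I)$ and volume $|I|$, and $LI$ is its concentric dilate intersected with $\Omega$. The dyadic cube of side $2^{-j}$ containing $x$ is $Q_j(x)$. We write $v(E)=\int_Ev$ and $\|f\|_w^2=\int f^2w$, and $M$ is the Hardy–Littlewood maximal operator.

We fix $1<p<\infty$ and an integer $N\ge1$, and $\mathcal P$ denotes the polynomials of degree less than $N$. For $n\ge3$, put $t_n=\sqrt{\ln n/n}$. Positive constants $C,c$ may change between lines. They never depend on $n$, on cubes or on indices, and they depend on $f$ only in statements about maxisets.

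### 2.1 The observations

Observing (1) means observing

$$Y(u)=\int uf+n^{-1/2}\int ug\,dB$$

for bounded $u$ with $ug\in\mathbb L^2$. This makes sense even when $g\notin\mathbb L^2$. An estimator is a measurable $\mathbb L^p$-valued function of countably many $Y(u)$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for every event $A$,

$$\mathbb P_f(A)^2\le \exp(n\|f-f'\|_w^2)\,\mathbb P_{f'}(A). \tag{3}$$

The *maxiset* of a procedure $\hat f$ at rate $r_n$ is the set of $f\in\mathbb L^p$ with $\sup_nr_n^{-p}\,\mathbb E\|\hat f-f\|_p^p<\infty$.

### 2.2 Two properties of the model

If $f$ is known to be constant on $I$, the efficient estimator of this constant from the data on $I$ has variance $1/(nw(I))$. At confidence $1-1/n$ its error is of order $t_n/\sqrt{w(I)}$. In the spirit of Donoho and Johnstone (1994) and Goldenshluger and Nemirovski (1997), we ask for this accuracy on all cubes at once.

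**Definition 2.1 (Ideal adaptation).** *Let $\chi_I(x)=(1+\operatorname{dist}(x,I)/\ell(I))^{-d-1}$. A procedure $\hat f$ adapts ideally in $\mathbb L^p$ if, for all $n$ and all $f\in\mathbb L^p$, with probability at least $1-C/n$, every cube with $\ell(I)\ge t_n^2$ satisfies*

$$\|\hat f-f\|_{\mathbb L^p(I)}\le C\inf_{R\in\mathcal P}\|(f-R)\chi_I\|_p+C\,|I|^{1/p}\frac{t_n}{\sqrt{w(I)}}. \tag{4}$$

The bias is measured in the norm of the loss. A uniform norm would not serve here, since maxisets may contain unbounded functions.

**Definition 2.2 (Decorrelating basis).** *A basis of $\mathbb L^2$, with coefficients $\beta_\lambda(f)$, decorrelates (1) if there are $\sigma_\lambda>0$ such that*

$$\|f\|_w^2\asymp\sum_\lambda\beta_\lambda(f)^2/\sigma_\lambda^2\qquad\text{for all bounded }f. \tag{5}$$

The two sides of (5) are $2/n$ times the Kullback divergences between $f$ and $0$ in (1) and in (2). So (5) is necessary if each model can be simulated from the other at the cost of a constant factor in $n$.

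### 2.3 Muckenhoupt weights

**Definition 2.3.** *We write $w\in\mathcal A_\infty^*$ if there are $L\ge1$, $\varepsilon>0$ and $C$ such that*

$$w(I)\le C\,w(LI\setminus F)\qquad\text{for all cubes } I \text{ and all sets } F \text{ with } |F|\le\varepsilon|I|. \tag{6}$$

*We write $w\in\mathcal A_\infty$ if this holds with $L=1$.*

The first class is modelled on the weak $\mathcal A_\infty$ weights of Sawyer (1982). If $w$ is doubling, meaning $w(2I)\le Cw(I)$, the two conditions agree: apply (6) to $L^{-1}I$.

We use some classical facts (Stein (1993), Chapter V), which pass from $\mathbb R^d$ to $\Omega$ by even reflection. For $1<q<\infty$, with conjugate exponent $q'$, a weight $v$ belongs to $\mathcal A_q$ if $v(I)\big(\int_Iv^{1-q'}\big)^{q-1}\le C|I|^q$. It belongs to $\mathcal A_1$ if $v(I)\le C|I|\operatorname{ess\,inf}_Iv$. The union of these classes is $\mathcal A_\infty$. For $v\in\mathcal A_\infty$ there are $D,\eta>0$ with

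$$c\Big(\frac{|E|}{|I|}\Big)^{D}\le\frac{v(E)}{v(I)}\le C\Big(\frac{|E|}{|I|}\Big)^{\eta},\qquad E\subset I. \tag{7}$$

**Lemma 2.1.** *If $w\in\mathcal A_\infty$, there is $\tau\in\mathcal A_\infty$ such that, for every cube $I$,*

$$\frac{\tau(y)}{\tau(I)}\le C\min\Big\{\frac1{|I|},\frac{w(y)}{w(I)}\Big\}\qquad\text{for a.e. }y\in I. \tag{8}$$

*Proof.* Take $q>1$ with $w\in\mathcal A_q$. By Jones (1980), $w=w_1w_2^{1-q}$ with $w_1,w_2\in\mathcal A_1$. Put $\tau=w_2^{1-q}$. By Jensen's inequality,

$$\operatorname{ess\,sup}_I\tau\le C\big(w_2(I)/|I|\big)^{1-q}\le C\tau(I)/|I|.$$

This is the first bound in (8), and it implies $\tau\in\mathcal A_\infty$. It also gives, for a.e. $y\in I$,

$$w(I)\le C\tau(I)\,w_1(I)/|I|\le C\tau(I)\,w_1(y).$$

Since $w_1=w/\tau$, this is the second bound. $\square$

Thus local averages against $\tau$ have the $\mathbb L^p$ stability of ordinary least squares and, up to a constant, the variance of generalized least squares.

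## 3 Ideal adaptation by arbitrary procedures

**Theorem 3.1.** *There is a procedure adapting ideally in $\mathbb L^p$ if and only if $w\in\mathcal A_\infty^*$. In particular, the answer depends neither on $p$ nor on $N$.*

### 3.1 Proof of necessity

We use a two-point argument of the type introduced by Lepski (1990). Suppose Definition 2.1 holds with constant $C_0$. Fix $L\ge2$, $\varepsilon\le1/2$, a cube $I$ and a set $F$ with $|F|\le\varepsilon|I|$. Put

$$E=LI\setminus F,\qquad f=a1_E,\qquad a=t_n/\sqrt{2w(E)}.$$

By (3), an event of $\mathbb P_0$-probability at most $C_0/n$ has $\mathbb P_f$-probability at most $C_0^{1/2}n^{-1/4}$. So for large $n$ there is an outcome at which (4) holds on $I$ for both $0$ and $f$.

Use $R=0$ for the first function and $R=a$ for the second. Since $\int_{\Omega\setminus LI}\chi_I^p\le C|I|/L$, the triangle inequality gives

$$a\Big(\frac{|I|}2\Big)^{1/p}\le C_0\,a\Big(\varepsilon+\frac CL\Big)^{1/p}|I|^{1/p}+2C_0|I|^{1/p}\frac{t_n}{\sqrt{w(I)}}.$$

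Choose $\varepsilon$ and $1/L$ small, in terms of $C_0,p,d$ only, so that the first term on the right is at most half the left side. Then $a\le Ct_n/\sqrt{w(I)}$, which is (6).

### 3.2 Proof of sufficiency

Assume (6). For a dyadic cube $Q$, let $Q^*$ be a cube of side $\min(3\ell(Q),1)$ containing $3Q$, and set

$$F_Q=\{x\in LQ^*:\ w(x)\ge\delta\,w(Q^*)/|Q^*|\}.$$

We have $w(LQ^*\setminus F_Q)\le\delta L^dw(Q^*)$. So for a small fixed $\delta$, (6) forces $|F_Q|>\varepsilon|Q^*|$.

Let $(R_m)$ be an orthonormal basis of $\mathcal P$ in $\mathbb L^2(F_Q)$. The Remez inequality (Brudnyi and Ganzburg (1973)) bounds a polynomial on a cube by a constant times its quadratic mean on any subset of proportional measure. Hence $|R_m|\le C|Q^*|^{-1/2}$ on $LQ^*$. Put

$$\Pi_Q=\sum_m\Big(\int_{F_Q}fR_m\Big)R_m,\qquad\hat\Pi_Q=\sum_mY(R_m1_{F_Q})R_m.$$

For $x\in Q$ and $R\in\mathcal P$,

$$|\Pi_Q(x)-R(x)|\le \frac C{|Q^*|}\int_{LQ^*}|f-R|. \tag{9}$$

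Each $Y(R_m1_{F_Q})$ has variance at most $|Q^*|/(n\delta w(Q^*))$. Let $J$ be the largest integer with $2^{-J}\ge t_n^2$. For a large constant $\kappa$, a union bound shows that, with probability at least $1-C/n$,

$$\sup_Q|\hat\Pi_Q-\Pi_Q|\le r_Q:=\kappa t_n/\sqrt{w(Q^*)}\qquad\text{whenever }\ell(Q)\ge2^{-J}.$$

We combine these fits by a variant of the rules of Lepski (1990) and Goldenshluger and Nemirovski (1997). Start from $\hat f_{-1}=0$. Let $\hat f_j(x)$ be the point nearest to $\hat f_{j-1}(x)$ in

$$[\hat\Pi_Q(x)-r_Q,\ \hat\Pi_Q(x)+r_Q],\qquad Q=Q_j(x),$$

and set $\hat f=\hat f_J$. On the event above this interval contains $\Pi_Q(x)$. So $\hat f_j(x)$ is within $2r_Q$ of $\Pi_Q(x)$, and it lies between $\hat f_{j-1}(x)$ and $\Pi_Q(x)$. Therefore, for every $0\le j\le J$,

$$|\hat f(x)-R(x)|\le2r_{Q_j(x)}+\max_{j\le i\le J}|\Pi_{Q_i(x)}(x)-R(x)|.$$

Given $I$ with $\ell(I)\ge t_n^2$, take the largest $j$ with $2^{-j}\ge\ell(I)$. For $x\in I$ we have $I\subset Q_j(x)^*$, and $LQ_i(x)^*\subset L'I$ for $i\ge j$ and a fixed $L'$. By (9),

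$$|\hat f-R|\le2\kappa t_n/\sqrt{w(I)}+CM\big((f-R)1_{L'I}\big)\qquad\text{on }I.$$

The maximal theorem now gives (4). $\square$

## 4 A wavelet basis for every $\mathcal A_\infty$ precision

In Sections 4 and 5, $w\in\mathcal A_\infty$ and $\tau$ is given by Lemma 2.1.

### 4.1 Construction

Take the tensor-product wavelets of Cohen, Daubechies and Vial (1993) on $\Omega$, of class $C^N$. Their approximation spaces $V_j$, $j\ge j_0\ge1$, contain $\mathcal P$, and their union is uniformly dense in the continuous functions. Let $(\varphi_{j,k})_k$ be the orthonormal basis of $V_j$. Put $V_{j_0-1}=\{0\}$. For $j\ge j_0-1$, let $(\psi_\lambda)_{|\lambda|=j}$ be the orthonormal basis of $V_{j+1}\ominus V_j$.

Each $\psi_\lambda$ is attached to a dyadic cube $I_\lambda$ of side $2^{-\max(j,j_0)}$, and each cube carries at most $2^d$ indices. The function $\psi_\lambda$ is supported in $CI_\lambda$, with $|\psi_\lambda|+2^{-j}|\nabla\psi_\lambda|\le C2^{jd/2}$. The $\varphi_{j,k}$ obey the same bounds.

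Let $P_j$ be the orthogonal projection onto $V_j$ in $\mathbb L^2(\tau)$. For $|\lambda|=j$, define

$$e_\lambda=\psi_\lambda-P_j\psi_\lambda,\qquad\beta_\lambda(f)=\int\psi_\lambda\,P_{j+1}f\,dx=:\int fu_\lambda,$$

$$\hat\beta_\lambda=Y(u_\lambda),\qquad\sigma_\lambda=\|gu_\lambda\|_2.$$

So $\hat\beta_\lambda$ is an ordinary wavelet coefficient of the $\tau$-weighted least squares fit in $V_{j+1}$.

Adapting a multiresolution analysis to a given measure is a known device: see Carnicer, Dahmen and Peña (1996), Sweldens (1998), Auscher and Hytönen (2013), and, in regression, Delouille, Simoens and von Sachs (2004). What matters here is the choice of $\tau$, which in general is neither $1$ nor $w$.

**Theorem 4.1.** *The system $(e_\lambda)$ has the following properties.*

1. *For every $1<p<\infty$ it is an unconditional basis of $\mathbb L^p$, with coefficients $\beta_\lambda=\beta_\lambda(f)$, and*
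$$\|f\|_p\asymp\Big\|\Big(\sum_\lambda\beta_\lambda^2|I_\lambda|^{-1}1_{I_\lambda}\Big)^{1/2}\Big\|_p.$$
2. *For $0<s<N$ and $1\le\pi,q\le\infty$, the norm of the ordinary Besov space $B^s_{\pi,q}$ is equivalent to the $\ell^q$ norm of the sequence $2^{j(s+d/2-d/\pi)}\|(\beta_\lambda)_{|\lambda|=j}\|_{\ell^\pi}$.*
3. *It decorrelates (1), with $\sigma_\lambda^2\asymp|I_\lambda|/w(I_\lambda)$. For $f\in\mathbb L^2(w)$, each of the models (1) and (2) with parameter $n$ can be simulated exactly from the other with parameter $Cn$.*
4. *The weighted basis $(\sigma_\lambda e_\lambda)$ has Temlyakov's property: for every finite set $A$,*
$$\Big\|\sum_{\lambda\in A}\sigma_\lambda e_\lambda\Big\|_p^p\asymp\omega(A):=\sum_{\lambda\in A}|I_\lambda|\,w(I_\lambda)^{-p/2}.$$

### 4.2 Proof of Theorem 4.1

#### 4.2.1 Biorthogonality and size estimates

Write $P_{j+1}f=h+\sum_{|\lambda|=j}\beta_\lambda\psi_\lambda$ with $h\in V_j$, and apply $\mathrm{Id}-P_j$. This gives

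$$(P_{j+1}-P_j)f=\sum_{|\lambda|=j}\beta_\lambda(f)e_\lambda. \tag{10}$$

Let $|\lambda|=j$. If $|\mu|>j$, then $P_{j+1}e_\mu=0$. If $|\mu|\le j$, then $P_{j+1}e_\mu=e_\mu$ and $e_\mu-\psi_\mu\in V_j$. In both cases $\beta_\lambda(e_\mu)=\delta_{\lambda\mu}$.

By (7), for $v\in\{\tau,w\}$ and $i\le j$,

$$v(Q_j(x))\le C(1+2^j|x-y|)^{Dd}\,v(Q_j(y)),\qquad v(Q_j(x))\le C2^{-(j-i)\eta d}\,v(Q_i(x)). \tag{11}$$

Fix $j$. Let $S_k$ be a cube of side comparable to $2^{-j}$ containing the support of $\varphi_{j,k}$, and let $\tau_k$ be the mean of $\tau$ on $S_k$. We claim that

$$\int h^2\tau\asymp\sum_k\tau_ka_k^2\qquad\text{for }h=\sum_ka_k\varphi_{j,k}. \tag{12}$$

Write $l\sim k$ if $S_l$ meets $S_k$. Then $\tau_l\asymp\tau_k$, and $h^2\le C2^{jd}\sum_{l\sim k}a_l^2$ on $S_k$. This gives the upper bound.

For the lower bound, (7) shows that $\{x\in S_k:\tau(x)<\delta\tau_k\}$ has measure at most $C\delta^{1/D}|S_k|$. Since $a_k^2\le\int_{S_k}h^2$,

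$$\tau_ka_k^2\le\delta^{-1}\int_{S_k}h^2\tau+C\delta^{1/D}\sum_{l\sim k}\tau_la_l^2.$$

Summing over $k$ and taking $\delta$ small proves (12).

Thus the Gram matrix $\Gamma$ of $(\tau_k^{-1/2}\varphi_{j,k})_k$ in $\mathbb L^2(\tau)$ is banded, with spectrum in a fixed interval $[c_1,C_1]\subset(0,\infty)$. In the series $\Gamma^{-1}=C_1^{-1}\sum_m(\mathrm{Id}-\Gamma/C_1)^m$, the $m$-th power has bandwidth at most $Cm$ and norm at most $(1-c_1/C_1)^m$. So $|(\Gamma^{-1})_{kl}|\le Ce^{-c|k-l|}$, as in Demko, Moss and Smith (1984). It follows that $P_jf(x)=\int K_j(x,y)f(y)\tau(y)\,dy$, where

$$|K_j(x,y)|+2^{-j}|\nabla K_j(x,y)|\le\frac{Ce^{-c2^j|x-y|}}{\tau(Q_j(y))}. \tag{13}$$

Here and below, the polynomial factors from (11) are absorbed by lowering $c$.

We have $u_\lambda=\tau h_\lambda$ with $h_\lambda(y)=\int\psi_\lambda(x)K_{j+1}(x,y)\,dx$. Put $\rho_\lambda(x)=\exp(-c2^j\operatorname{dist}(x,I_\lambda))$ and $w_\lambda=w(I_\lambda)/|I_\lambda|$. From (13) and (8),

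$$|e_\lambda|+2^{-j}|\nabla e_\lambda|\le C\frac{\rho_\lambda}{|I_\lambda|^{1/2}},\qquad|h_\lambda|+2^{-j}|\nabla h_\lambda|\le C\frac{|I_\lambda|^{1/2}\rho_\lambda}{\tau(I_\lambda)}, \tag{14}$$

$$|u_\lambda|\le C\frac{\rho_\lambda}{|I_\lambda|^{1/2}}\min\Big(1,\frac w{w_\lambda}\Big). \tag{15}$$

#### 4.2.2 Unconditionality

Let $U_\theta f=\sum\theta_\lambda\beta_\lambda(f)e_\lambda$, where $\theta$ is finitely supported and $|\theta_\lambda|\le1$. We first bound $U_\theta$ on $\mathbb L^2(\tau)$. Put $\tau_\lambda=\tau(I_\lambda)/|I_\lambda|$. On a single level, the contractivity of $\mathrm{Id}-P_j$ gives

$$\Big\|\sum_{|\lambda|=j}a_\lambda e_\lambda\Big\|_\tau^2\le C\sum_{|\lambda|=j}\tau_\lambda a_\lambda^2.$$

By (14) and the Cauchy–Schwarz inequality, $\tau_\lambda\beta_\lambda(h)^2\le C\int h^2\rho_\lambda\tau$. Apply this to $h=(P_{j+1}-P_j)f$, which has the same level-$j$ coefficients as $f$, and use $\sum_{|\lambda|=j}\rho_\lambda\le C$. Different levels are orthogonal in $\mathbb L^2(\tau)$, so $\|U_\theta f\|_\tau\le C\|f\|_\tau$.

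With respect to $\tau\,dy$, the kernel of $U_\theta$ is $k(x,y)=\sum\theta_\lambda e_\lambda(x)h_\lambda(y)$. By (14), its level-$j$ part satisfies (13). Let $\delta=|x-y|$, and let $S$ be the ball in $\Omega$ with centre $y$ and radius $\delta$. By (7),

$$\tau(S)/\tau(Q_j(y))\le C\max\{(2^j\delta)^{\eta d},(2^j\delta)^{Dd}\}.$$

Summing over $j$ gives

$$|k(x,y)|+\delta\,|\nabla k(x,y)|\le C/\tau(S).$$

So $U_\theta$ is a Calderón–Zygmund operator on the doubling space $(\Omega,\tau\,dx)$, uniformly in $\theta$. Such operators are uniformly bounded on $\mathbb L^q(v\tau\,dx)$ whenever $1<q<\infty$ and $v$ is an $\mathcal A_q$ weight relative to $\tau\,dx$; see for instance Lorist (2021).

Now (8) says exactly that both $1/\tau$ and $w/\tau$ are $\mathcal A_1$ weights relative to $\tau\,dx$. Hence the $U_\theta$ are uniformly bounded on $\mathbb L^p$ and on $\mathbb L^2(w)$. The $e_\lambda$ span $\bigcup V_j$, so they form an unconditional basis of both spaces.

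#### 4.2.3 Proof of assertions 1 and 2

By Khintchine's inequality, $\|f\|_p\asymp\|(\sum\beta_\lambda^2e_\lambda^2)^{1/2}\|_p$. By (14), $|e_\lambda|\le C|I_\lambda|^{-1/2}M1_{I_\lambda}$. By (15), $1=\int e_\lambda u_\lambda\le C|I_\lambda|^{1/2}Me_\lambda$ on $I_\lambda$. The vector-valued maximal inequality of Fefferman and Stein (Stein (1993), Chapter II) gives assertion 1.

By (13) and (8), the $P_j$ are uniformly bounded on $\mathbb L^\pi$ for $1\le\pi\le\infty$. So $\|f-P_jf\|_\pi\asymp\operatorname{dist}_{\mathbb L^\pi}(f,V_j)$. By (10), (14) and (15),

$$\|(P_{j+1}-P_j)f\|_\pi\asymp2^{j(d/2-d/\pi)}\|(\beta_\lambda)_{|\lambda|=j}\|_{\ell^\pi}.$$

For $0<s<N$, the Besov norm is equivalent to the $\ell^q$ norm of $(2^{js}\operatorname{dist}_{\mathbb L^\pi}(f,V_j))_{j\ge j_0-1}$ (Cohen (2003), Chapter 3). The discrete Hardy inequality gives assertion 2.

#### 4.2.4 Proof of assertions 3 and 4

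By (14) and (11), $\|e_\lambda\|_w^2\le Cw_\lambda$. By (15) and $\min(1,a)^2\le a$, we get $\sigma_\lambda^2\le C/w_\lambda$. Since $1=\int e_\lambda u_\lambda\le\sigma_\lambda\|e_\lambda\|_w$, both estimates are two-sided.

So $(\sigma_\lambda e_\lambda)$ is an unconditional basis of $\mathbb L^2(w)$ whose norms are comparable to $1$, that is, a Riesz basis. This proves (5).

The dual basis $(u_\lambda/(w\sigma_\lambda))$ is also a Riesz basis of $\mathbb L^2(w)$. Its completeness shows that the $\hat\beta_\lambda$ determine every $Y(u)$. Its Gram matrix $\Sigma$ is the correlation matrix of the $\hat\beta_\lambda$, so $C^{-1}\mathrm{Id}\le\Sigma\le C\,\mathrm{Id}$.

Adding to $(\hat\beta_\lambda/\sigma_\lambda)$ an independent centred Gaussian sequence of covariance $(C\,\mathrm{Id}-\Sigma)/n$ produces (2) with parameter $n/C$. Conversely, start from (2) with parameter $Cn$. Adding to $(y_\lambda/\sigma_\lambda)$ noise of covariance $(\Sigma-C^{-1}\mathrm{Id})/n$ produces the law of $(\hat\beta_\lambda/\sigma_\lambda)$. This proves assertion 3.

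Finally, by assertion 1,

$$\Big\|\sum_A\sigma_\lambda e_\lambda\Big\|_p^p\asymp\int\Big(\sum_Aw(I_\lambda)^{-1}1_{I_\lambda}\Big)^{p/2}.$$

By (11), $w(I_\lambda)^{-1}$ grows geometrically along the cubes containing a given point. So the integrand and $\sum_Aw(I_\lambda)^{-p/2}1_{I_\lambda}$ are both comparable to the term of the smallest such cube. This proves assertion 4. $\square$

## 5 Maxiset of hard thresholding in the new basis

### 5.1 The estimator

Fix $b\ge2$. Let $j_1=j_1(n)$ be the least integer $j\ge j_0$ with $2^{-j}\le t_n^b$, and set

$$\hat f=\sum_{|\lambda|<j_1}\hat\beta_\lambda\,1\{|\hat\beta_\lambda|\ge\kappa\sigma_\lambda t_n\}\,e_\lambda .$$

The ideal risk and the weak Besov space are

$$\mathcal O(f,t)=\Big\|\sum_\lambda\min(|\beta_\lambda|,t\sigma_\lambda)e_\lambda\Big\|_p,\qquad W_r=\Big\{f\in\mathbb L^p:\ \sup_{t>0}t^r\omega(\{\lambda:|\beta_\lambda|>t\sigma_\lambda\})<\infty\Big\}.$$

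We write $f'\preceq f$ if $|\beta_\lambda(f')|\le|\beta_\lambda(f)|$ for all $\lambda$.

**Theorem 5.1.** *Let $\kappa$ be a large enough constant and $0<\alpha<1$.*

1. *The procedure $\hat f$ adapts ideally in $\mathbb L^p$.*
2. *For every $f\in\mathbb L^p$ and every estimator $\tilde f$,*
$$(\mathbb E\|\hat f-f\|_p^p)^{1/p}\le C\big(\mathcal O(f,t_n)+\|f-P_{j_1}f\|_p+n^{-1}\big),$$
$$\sup_{f'\preceq f}\mathbb E_{f'}\|\tilde f-f'\|_p\ge c\,\mathcal O(f,n^{-1/2}).$$
3. *The maxiset of $\hat f$ at rate $t_n^\alpha$ is $B^{\alpha/b}_{p,\infty}\cap W_{(1-\alpha)p}$.*
4. *If the maxiset of any procedure at rate $n^{-\alpha/2}$ contains all the functions $\sum\pm\beta_\lambda(f)e_\lambda$, then $f\in W_{(1-\alpha)p}$.*

### 5.2 Proof of Theorem 5.1

Put $z_\lambda=\hat\beta_\lambda-\beta_\lambda$, $\zeta_\lambda=\kappa\sigma_\lambda t_n$ and $\Delta_\lambda=\beta_\lambda(\hat f-f)$. For $|\lambda|\ge j_1$ we have $\Delta_\lambda=-\beta_\lambda$. For $|\lambda|<j_1$, considering kept and discarded coefficients separately gives

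$$|\Delta_\lambda|\le\min(|\beta_\lambda|,\tfrac32\zeta_\lambda)+3|z_\lambda|\,1\{|z_\lambda|>\zeta_\lambda/2\}. \tag{16}$$

Let $\mathcal G_n$ be the event that the last term vanishes for all $|\lambda|<j_1$. For large $\kappa$, $\mathbb P(\mathcal G_n)\ge1-C/n$.

#### 5.2.1 Ideal adaptation

Work on $\mathcal G_n$. Given $I$ with $\ell(I)\ge t_n^2$, let $J$ be the least integer $j\ge j_0$ with $2^{-j}\le\ell(I)$. Then $J\le j_1$. For $x\in I$, (16), (14) and (11) give

$$\sum_{|\lambda|<J}|\Delta_\lambda e_\lambda(x)|\le Ct_n\sum_{j<J}w(Q_j(x))^{-1/2}\le Ct_n\,w(I)^{-1/2}.$$

For $|\lambda|\ge J$, the functional $\beta_\lambda$ vanishes on $\mathcal P$ and $|\Delta_\lambda|\le|\beta_\lambda|$. So the rest of the error is $U_\theta(f-R)$ for any $R\in\mathcal P$, with $|\theta_\lambda|\le1$ supported on these levels.

The part $(f-R)1_{3I}$ contributes at most $C\|(f-R)\chi_I\|_p$, by unconditionality. For $x\in I$ and $y\notin3I$,

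$$\sum_{|\lambda|\ge J}|e_\lambda(x)u_\lambda(y)|\le C\sum_{j\ge J}2^{jd}e^{-c2^j|x-y|}\le C|I|^{-1}\chi_I(y)^2.$$

By Hölder's inequality, the remaining part obeys the same bound in $\mathbb L^p(I)$. This proves (4).

#### 5.2.2 Risk bounds

The last term of (16) has $p$-th moment at most $C\sigma_\lambda^pn^{-\kappa^2/16}$. By (7), $\sum_{|\lambda|<j_1}\sigma_\lambda\|e_\lambda\|_p$ grows at most polynomially in $n$. So for large $\kappa$ these terms contribute at most $C/n$. The upper bound in assertion 2 follows by unconditionality.

For the lower bound we use Assouad's method. Let $h\in\mathbb L^p$, let $A$ be finite and let $0\le a_\lambda\le2\sigma_\lambda n^{-1/2}$. Put $f_\epsilon=h+\sum_A\epsilon_\lambda a_\lambda e_\lambda$, with independent uniform signs. We have $n\|2a_\lambda e_\lambda\|_w^2\le C$. So by (3), even with the other signs known, any guess of $\epsilon_\lambda$ is wrong with probability at least $c$. Hence $\mathbb E|\beta_\lambda(\tilde f-f_\epsilon)|\ge ca_\lambda$. Unconditionality and Jensen's inequality give

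$$\max_\epsilon\mathbb E_{f_\epsilon}\|\tilde f-f_\epsilon\|_p\ge c\Big\|\sum_Aa_\lambda e_\lambda\Big\|_p. \tag{17}$$

Take $h=0$ and $a_\lambda=\min(|\beta_\lambda|,\sigma_\lambda n^{-1/2})$, and let $A$ increase to the whole index set.

#### 5.2.3 Maxisets

Let $A_t=\{\lambda:t\sigma_\lambda<|\beta_\lambda|\le2t\sigma_\lambda\}$. By Temlyakov's property, $t\,\omega(A_t)^{1/p}\le C\|f\|_p$ for all $t$. Summing over dyadic values of $t$ shows that $f\in\mathbb L^p$ belongs to $W_{(1-\alpha)p}$ if and only if

$$t\,\omega(A_t)^{1/p}\le Ct^\alpha\qquad\text{for all small }t. \tag{18}$$

In that case the bound holds for all $t$, and

$$\mathcal O(f,t)\le C\sum_{m\in\mathbb Z}\min(2^m,1)\,t\,\omega(A_{2^mt})^{1/p}\le Ct^\alpha\sum_{m\in\mathbb Z}\min(2^m,1)2^{-m(1-\alpha)}\le Ct^\alpha.$$

Also, $\|f-P_{j_1}f\|_p=O(t_n^\alpha)$ if and only if $f\in B^{\alpha/b}_{p,\infty}$. With assertion 2, this proves one inclusion in assertion 3.

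Conversely, let $t\le\kappa t_n/5$. On $\mathcal G_n$, every coefficient in $A_t$ is discarded, as is every coefficient of level at least $j_1$. So on this event

$$\|\hat f-f\|_p\ge c\max\{t\,\omega(A_t)^{1/p},\ \|f-P_{j_1}f\|_p\}.$$

If $f$ is in the maxiset, this gives the Besov condition. Choosing $n$ with $t_n\asymp t$ gives (18) as well.

For assertion 4, let $\tilde f$ be the procedure and put $f_\epsilon=\sum\epsilon_\lambda\beta_\lambda e_\lambda$ for sign sequences $\epsilon$. The Borel sets

$$E_k=\{\epsilon:\ \sup_nn^{\alpha/2}\,\mathbb E_{f_\epsilon}\|\tilde f-f_\epsilon\|_p\le k\}$$

cover the compact space of sign sequences. By Baire's theorem, some $E_k$ is comeagre in a cylinder that fixes a finite set $\Lambda_0$ of signs. Finite sign changes outside $\Lambda_0$ form a countable group of homeomorphisms of this cylinder. So one whole orbit lies in $E_k$.

For small $t$, the set $A_t$ is disjoint from $\Lambda_0$. Apply (17) inside that orbit, with $n=\lfloor t^{-2}\rfloor$, finite $A\subset A_t$ and $a_\lambda=|\beta_\lambda|$. Temlyakov's property gives (18). $\square$

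### 5.3 Ordinary Besov balls

**Corollary 5.1.** *Let $0<s<N$, $1\le\pi,q\le\infty$ and $s'=s-d(1/\pi-1/p)_+\ge1/b$. On any ball of $B^s_{\pi,q}$ centred at $0$, the maximum of $(\mathbb E\|\hat f-f\|_p^p)^{1/p}$ is at most $C\sqrt{\ln n}$ times its minimax value.*

*Proof.* By Theorem 4.1, if $f$ is in the ball then so is every $f'\preceq cf$. Moreover $\mathcal O(f,t_n)\le C\sqrt{\ln n}\,\mathcal O(cf,n^{-1/2})$ and $\|f-P_{j_1}f\|_p\le C2^{-j_1s'}\le Ct_n$. By (17) with a single index, the minimax value is at least $cn^{-1/2}$. Assertion 2 of Theorem 5.1 concludes. $\square$

## 6 Necessity of the Muckenhoupt condition

### 6.1 Arbitrary bases

The next result assumes no localization and no multiresolution structure.

**Theorem 6.1.** *If an unconditional basis of both $\mathbb L^2$ and $H^d$ decorrelates (1), then $w\in\mathcal A^*_\infty$.*

*Proof.* Normalize the basis $(e_\lambda)$ in $\mathbb L^2$, so that $\|h\|_2^2\asymp\sum\beta_\lambda(h)^2$. Fix a cube $I$ and a set $F$ with $|F|\le\varepsilon|I|$, where $\varepsilon<1$. Take a smooth $\phi$ with $1_I\le\phi\le1_{3I}$ and $\|\phi\|_{H^d}^2\le C/|I|$. Put

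$$\gamma=\frac{w(3I\setminus F)}{\varepsilon|I|},\qquad S=\{\lambda:\sigma_\lambda^{-2}\le\gamma\},\qquad\phi_S=\sum_{\lambda\in S}\beta_\lambda(\phi)e_\lambda.$$

Unconditionality gives $\|\phi-\phi_S\|^2_{H^d}\le C/|I|$. Split $\phi=\phi1_F+\phi1_{F^c}$ and apply (5) to the second piece:

$$\|\phi-\phi_S\|_2^2\le C\sum_{\lambda\notin S}\beta_\lambda(\phi)^2\le C\|\phi1_F\|_2^2+C\gamma^{-1}\|\phi1_{F^c}\|_w^2\le C\varepsilon|I|.$$

The Gagliardo–Nirenberg inequality

$$\|h\|_\infty^2\le C\|h\|_2\|h\|_{H^d} \tag{19}$$

gives $\|\phi-\phi_S\|_\infty^2\le C\sqrt\varepsilon$. So for a small fixed $\varepsilon$, $\phi_S\ge1/2$ on all of $I$, including $F\cap I$. By (5) again,

$$w(I)\le4\|\phi_S\|_w^2\le C\gamma\|\phi\|_2^2\le C\varepsilon^{-1}w(3I\setminus F).$$

This is (6) with $L=3$. $\square$

Combining Theorems 3.1, 4.1 (with $N>d$) and 6.1 gives the following.

**Corollary 6.1.** *For doubling $w$, the following are equivalent:*

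- *$w\in\mathcal A_\infty$;*
- *some procedure adapts ideally in $\mathbb L^p$;*
- *some unconditional basis of $\mathbb L^2$ and $H^d$ decorrelates (1).*

Doubling weights outside $\mathcal A_\infty$ exist (Fefferman and Muckenhoupt (1974)).

### 6.2 Warped bases

Let $d=1$. An increasing homeomorphism $T$ of $[0,1]$ is called *admissible* if $(\psi_\lambda\circ T)$ is unconditional in both $\mathbb L^p$ and $\mathbb L^2(w)$. The second requirement is (5) for finite sums.

**Theorem 6.2.** *An admissible warp exists if and only if $w\in\mathcal A_\infty$. In that case $T(x)=\int_0^x\tau\big/\int_0^1\tau$ is admissible for every $p$. The identity is admissible if and only if $w\in\mathcal A_2$. The warp $G(x)=\int_0^xw\big/\int_0^1w$ is admissible if and only if $g^2\circ G^{-1}\in\mathcal A_p$.*

*Proof.* Let $\nu$ be a finite non-atomic measure of full support and $1<q<\infty$. We claim that $(\psi_\lambda)$ is unconditional in $\mathbb L^q(\nu)$ if and only if $\nu$ has a density in $\mathcal A_q$. On the line this is due to Lemarié-Rieusset (1994). On $[0,1]$, sufficiency is Section 4.2.2 with $\tau=1$.

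For necessity, let $K(x,y)=\sum_k\varphi_{j,k}(x)\varphi_{j,k}(y)$. Since $1=\int K(x,y)\,dy\le(C2^{-j}K(x,x))^{1/2}$ and $|\nabla K|\le C4^j$, we have $K(x,y)\ge c2^j$ for $|x-y|\le c2^{-j}$. The projections with these kernels are uniformly bounded in $\mathbb L^q(\nu)$ on finite sums, hence on continuous functions. So for all short intervals $I$,

$$\nu(I)\Big(\frac1{|I|}\int_Ih\Big)^q\le C\int_Ih^q\,d\nu.$$

This holds for continuous $h\ge0$ supported in $I$, and by approximation for bounded Borel $h\ge0$. Take for $h$ the indicator of the complement of a null set carrying the singular part of $\nu$. Then $\nu$ is dominated by a multiple of its absolutely continuous part, so it has a density $v$. Taking $h=\min(v^{1-q'},m)$ and letting $m\to\infty$ gives the $\mathcal A_q$ bound on short intervals. In particular $v^{1-q'}$ is integrable, which settles long intervals. The claim is proved.

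Let $\nu_1,\nu_2$ be the images of $dx$ and $w\,dx$ under $T$. By the claim, $T$ is admissible if and only if they have densities in $\mathcal A_p$ and $\mathcal A_2$ respectively. This gives the statements about the identity and $G$. When $T'\propto\tau$, both densities are in $\mathcal A_1$ by (8).

Finally, let $T$ be admissible and let $F\subset I$ be Borel. Applying (7) to $\nu_2$ and then to $\nu_1$,

$$\frac{w(F)}{w(I)}\le C\Big(\frac{|T(F)|}{|T(I)|}\Big)^\eta\le C\Big(\frac{|F|}{|I|}\Big)^{\eta/D}.$$

Hence $w\in\mathcal A_\infty$. $\square$

## 7 Examples

### 7.1 Zeros and poles together

Let $w=|R|^a|x-x_0|^{-\gamma}$, where $R$ is any non-zero polynomial, $a>0$ and $0\le\gamma<d$. The supremum of $|R|^a$ on a cube is comparable to its mean, and $|x-x_0|^{-\gamma}\in\mathcal A_1$. So (8) holds with $\tau=|R|^a$, as in the proof of Lemma 2.1. Also, (8) itself implies $w\in\mathcal A_\infty$. Theorems 4.1 and 5.1 thus cover precisions vanishing to any order on an algebraic set.

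Take $d=1$ and $R(x)=x-x_1$, with $x_0\ne x_1$ in $[0,1]$, $a\ge1$ and $\gamma\ge1/p'$. The identity is not admissible, since $1/w\notin\mathbb L^1$. Neither is $G$, since $g^2\circ G^{-1}\in\mathcal A_p$ would force $w\in\mathbb L^{p'}$. The warp with $T'\propto|x-x_1|^a$ is admissible.

### 7.2 An exponential zero

Let $d=1$ and $w(x)=e^{-1/x}$. This weight is increasing and bounded below on $[1/4,1]$, so (6) holds with $L=3$. Ideal adaptation is therefore possible. However, no basis satisfies the hypothesis of Theorem 6.1.

Suppose that $(e_\lambda)$ does, normalized in $\mathbb L^2$. A normalized bump $\phi$ supported in $[0,1/k]$ satisfies $k^{-2}\|\phi\|_{H^1}^2+e^k\|\phi\|_w^2\le C$. Expanding both norms in the basis, we find an index $\lambda$ with $\|e_\lambda\|_{H^1}\le Ck$ and $\sigma_\lambda^2\ge ce^k$. By (19), $\|e_\lambda\|_\infty\le C\sqrt k$.

Fix $m>1$. For large $k$, the set $E=\{m^{-1}\le\sigma_\lambda^2w\le m\}$ has measure at most $C_mk^{-2}$. We have $|\beta_\lambda(h)|\le C\min(\|h\|_2,\sigma_\lambda\|h\|_w)$ for bounded $h$, and $\sigma_\lambda\|e_\lambda\|_w\le C$. Hence

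$$1=\beta_\lambda(e_\lambda)\le C\|e_\lambda1_{\{\sigma_\lambda^2w>m\}}\|_2+C\sigma_\lambda\|e_\lambda1_{\{\sigma_\lambda^2w<1/m\}}\|_w+C\|e_\lambda1_E\|_2\le\frac C{\sqrt m}+\frac{C_m}{\sqrt k}.$$

Taking $m$ large and then $k$ large gives a contradiction.

### 7.3 A mild variance function defeating every procedure

Let $I_m=[2^{-m},2^{1-m})$ for $m\ge1$, and let $F_m$ be its concentric subinterval of length $|I_m|/\sqrt m$. Put $g^2=1$ on $F_m$ and $g^2=m$ on $I_m\setminus F_m$. Then $g\ge1$ and $g\in\mathbb L^q$ for all finite $q$.

For any $L$ and large $m$,

$$w(L^{-1}I_m)\ge|F_m|\ge\sqrt m\;w(I_m\setminus F_m),$$

while $|F_m|/|I_m|\to0$. So $w\notin\mathcal A_\infty^*$. For this $g$ there is no ideally adaptive procedure, no admissible warp, and no decorrelating unconditional basis of $\mathbb L^2$ and $H^1$.
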